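# Dispenser placement on a planar transport system: a short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar transport systems produce personalized drugs by moving cartridges between tiles that carry dispensers. The Placement problem asks for an arrangement of these tiles that minimizes the mean travel distance. Korladinov, Novák, Hanzálek, Sonntag and Štěpánek showed that it is NP-hard even on a line, by recovering an exact cover from the structure of a good placement.

We give a shorter proof that does not examine this structure. The tiles visited by any route already form a vertex cover, and a route through $r$ tiles takes at least $r+1$ steps. The proof uses one order, two interfaces, at most three dispensers per tile and at most two per drug. It extends to the doubleline, ring and square layouts.

A separate reduction shows that the line and the ring remain NP-hard with one dispenser per tile, which answers a question left open by the same authors.

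## 1. Introduction

In personalized production, different orders need different stations. A planar transport system lets each order visit only the stations it needs, so travel time depends on where those stations stand. Korladinov et al. (2026) study such a system for drug manufacturing and divide its planning into packing, placement, scheduling and routing.

### 1.1. Motivation: Hardness of Dispenser Placement

Their main theoretical result (Proposition 1 in their paper) is that Placement is NP-hard, even on the *line* layout. Most of the reasoning in their proof goes into determining what a good placement must look like. This can be avoided. With a single order, the optimum depends only on how many tiles the mover needs.

### 1.2. Contributions and Paper Outline

This paper offers three things:

- A shorter proof of the theorem, with no discussion of where the interfaces lie and no disjointness argument. It also lowers the number of dispensers needed per drug from three to two.
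- As a by-product, the exact optimum for a single order on all four standard layouts.
- A proof that the line and the ring are NP-hard with one dispenser per tile when there are many orders.

Section 2 defines the problem and Section 3 discusses earlier work. The proof of the theorem opens Section 4, and nothing after that proof is needed for it. Section 5 treats one dispenser per tile, and Section 6 concludes.

## 2. Problem Statement

An instance of Placement consists of:

- a set of *dispensing tiles*, each packed with one dispenser for each of at most $d_{\max}$ drugs, where a drug may appear on several tiles;
- a set $\mathcal I$ of *interfaces*, which carry no drugs;
- a *layout* $\mathcal H\subseteq\mathbb N\times\mathbb N$, with as many positions as there are dispensing tiles and interfaces together;
- a collection $\mathcal P_{\text{history}}$ of *orders*, each requesting a nonempty set of drugs. Different orders may request the same set.

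The *line*, *doubleline* and *square* layouts are the $1\times s$, $2\times s$ and $s\times s$ grids. The *ring* is the boundary of a square.

A *placement* $\varphi$ is a bijection from the dispensing tiles and interfaces to $\mathcal H$. A *route* for an order $p$ is a sequence

$$\sigma=(i,t_1,\dots,t_r,i'),$$

where $i,i'\in\mathcal I$ may be equal, and $t_1,\dots,t_r$ are distinct dispensing tiles that together carry every drug of $p$. The objective is the mean length of a shortest route:

$$\operatorname{placement}(\varphi)=\frac1{|\mathcal P_{\text{history}}|}\sum_{p\in\mathcal P_{\text{history}}}\ \min_{\sigma\text{ route for }p}\ \sum_{j=1}^{|\sigma|-1}\|\varphi(\sigma_j)-\varphi(\sigma_{j+1})\|_1 .\tag{2.1}$$

Korladinov et al. write a route as a list of dispensers rather than tiles. The minimum is the same, because switching dispensers within a tile is free and omitting a stop never lengthens a route. As in their text, example and proof, a route needs only one of the alternative dispensers of each drug.

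## 3. Related Work

The closest work, and the only earlier proof we know, is that of Korladinov et al. (2026, Section 5.1). They reduce from Exact 3-Cover on $3q$ elements. Elements become drugs, triples become tiles, one order requests everything, and a cover is placed between two interfaces. We keep this way of encoding a set system and this placement of a cover.

The difference lies in the converse direction. Their argument:

1. counts drugs per tile to show that $q$ tiles must be visited;
2. excludes routes that return to their starting interface;
3. deduces that exactly $q$ tiles lie between the interfaces;
4. counts again to show that these tiles are pairwise disjoint.

We drop exactness and read the cover off the route instead of the placement. All four steps are then replaced by the fact that distinct lattice points are at distance at least one. (The threshold $q$ in their proof should be $q+1$, the distance between interfaces with $q$ tiles between them. This does not affect their result.)

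Related arguments appear in warehousing. Valle and Beasley (2021, Section 3.2) observe that choosing the fewest racks to supply one order is the set cover problem, and we use the same observation for tiles. Boysen and Stephan (2013) prove that locating products in a single aisle to minimize picking distance is strongly NP-hard. Our Proposition 2 is a counterpart of their result for Placement.

## 4. Complexity of the Placement Problem

**Proposition 1 (Complexity of Placement).** *Given an instance and a number $q$, it is NP-hard to decide whether some $\varphi$ satisfies $\operatorname{placement}(\varphi)\le q$. This holds on the line with two interfaces, one order, at most three dispensers per tile and at most two dispensers per drug.*

We reduce from the following problem.

**Definition 1 (VC3).** Vertex Cover with maximum degree three:

- Given: a graph $G=(V,E)$ with all degrees at most $3$, and an integer $k$.
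- Goal: decide whether some set of at most $k$ vertices meets every edge.

VC3 is NP-complete (Garey, Johnson and Stockmeyer, 1976). We may assume that $G$ has an edge and no isolated vertices.

**Proof.** Take a drug for each edge, and a tile for each vertex, packed with the edges at that vertex. Use two interfaces, a line with $|V|+2$ positions, the single order $E$, and $q=k+1$. This instance is built in polynomial time and meets the stated restrictions.

If $\{v_1,\dots,v_r\}$ is a vertex cover with $r\le k$, start the line with

$$\text{interface},\ v_1,\ \dots,\ v_r,\ \text{interface},$$

and place the other tiles after it. This sequence is a route of length $r+1\le q$.

Conversely, take a route of length at most $q$ in any placement. Its $r$ dispensing tiles carry every edge, so they form a vertex cover. Each of its $r+1$ moves has length at least $1$, so $r\le q-1=k$. ∎

### 4.1. Exact Optimum for a Single Order

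Consider any instance with one order $p$ and at least two interfaces. Let $\tau$ be the least number of tiles that together carry $p$. The converse above holds on every layout, and the forward direction needs only a path of unit steps along which to lay the tiles. Hence

$$\min_\varphi\operatorname{placement}(\varphi)=\tau+1\tag{4.1}$$

whenever $\mathcal H$ has a Hamiltonian path of unit steps.

The doubleline, ring and square all have such a path. Proposition 1 therefore holds for each of them, after filling spare positions with tiles of unrequested drugs.

Formula (4.1) also shows that neither dispenser bound in Proposition 1 can be lowered unless P = NP. With one dispenser per drug, $\tau$ is the number of tiles that meet $p$. With at most two dispensers per tile, regard each tile carrying two drugs of $p$ as an edge between them, and let $\nu$ be the size of a maximum matching. Then $\tau=|p|-\nu$, by Gallai's classical argument for edge covers:

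- A maximum matching, plus one tile for each unmatched drug, covers $p$ with at most $|p|-\nu$ tiles.
- Assign each drug to one tile carrying it in a minimum cover. The tiles that receive two drugs form a matching, so $|p|\le\tau+\nu$.

The number $\nu$ can be computed in polynomial time (Edmonds, 1965).

### 4.2. Starting Directly from Satisfiability

The brevity of the proof does not depend on work hidden in the hardness of VC3. If three dispensers per drug are allowed, as in the original proof, then 3-SAT (Cook, 1971) is the only result needed. We use the folklore encoding of satisfiability as a covering problem.

Following Tovey (1984), replace the occurrences of each variable $x$ by new variables $x_1,\dots,x_m$, and add the clauses $\neg x_j\vee x_{j+1}$, with indices modulo $m$. These clauses force the copies to be equal, and each literal now lies in at most two clauses. Let $n$ be the resulting number of variables.

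The drugs are the variables and the clauses, and one order requests them all. Each literal is a tile carrying its variable and the clauses that contain that literal. Thus there are at most three dispensers per tile and per drug.

A set of at most $n$ tiles carries all variables exactly when it is the set of true literals of an assignment. It then carries all clauses exactly when that assignment is satisfying. By (4.1), the formula is satisfiable if and only if the optimum on a line with two interfaces is at most $n+1$.

## 5. One Dispenser per Tile

Korladinov et al. leave open whether the line or the ring becomes easier when $d_{\max}\le2$. Section 4.1 shows that it does for a single order and at least two interfaces. For many orders it does not, even when there is no routing choice to make.

**Proposition 2 (One dispenser per tile).** *The decision version of Placement is NP-hard on the line and on the ring, even with one interface, one dispenser per tile, one dispenser per drug and at most two drugs per order.*

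**Definition 2 (OLA).** Optimal Linear Arrangement:

- Given: a simple graph $G=(V,E)$ on $n$ vertices, and an integer $k$.
- Goal: decide whether $\operatorname{ola}(G)\le k$, where $\operatorname{ola}(G)$ is the minimum of $\sum_{uv\in E}|f(u)-f(v)|$ over all bijections $f:V\to\{1,\dots,n\}$.

OLA is NP-complete (Garey, Johnson and Stockmeyer, 1976). We may assume $0\le k\le n^3$.

**Proof.** Let $(V',E')$ consist of two disjoint copies of $G$. Make each vertex a drug on its own tile, and add one interface. For every ordered pair $(u,v)$ of vertices in the same copy, including $u=v$, create the order $\{u,v\}$ if $uv$ is an edge and the order $\{u\}$ otherwise. There are $2n^2$ orders. Put

$$B=4k+2n^2(n+1),\qquad q=B/(2n^2).$$

The question is then whether the total length $T$ of the shortest routes can be at most $B$.

*Line.* Let $x_v$ be the signed offset of tile $v$ from the interface. The order $\{u,v\}$ costs $|x_u|+|x_u-x_v|+|x_v|$, and the order $\{v\}$ costs $2|x_v|$. Each edge is ordered twice, and $\{v\}$ is ordered $n-\deg v$ times. Therefore

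$$T=2\sum_{uv\in E'}|x_u-x_v|+2n\sum_{v\in V'}|x_v|\ \ge\ 4\operatorname{ola}(G)+2n^2(n+1).\tag{5.1}$$

Indeed, each copy contributes at least $\operatorname{ola}(G)$ to the first sum, since replacing distinct integers by their ranks increases no distance. The second sum is at least $2(1+\dots+n)$, since the $x_v$ are $2n$ distinct nonzero integers.

Equality holds when $x=f$ on one copy and $x=-f$ on the other, for an optimal arrangement $f$. Hence $T\le B$ is attainable if and only if $\operatorname{ola}(G)\le k$.

*Ring.* Take a ring with $B+2$ positions on each side, and fill the spare positions with tiles that each carry a new, unrequested drug. Its size is polynomial in $n$. If $\operatorname{ola}(G)\le k$, the line placement above fits on one side.

Conversely, suppose $T\le B$. Every $\{v\}$ is an order, so every vertex tile is within distance $B/2$ of the interface. Opposite sides of the ring are at distance $B+1$. The interface and all vertex tiles therefore lie in the union of one horizontal and one vertical side.

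On this L-shaped path, the $\ell_1$ distance equals the distance along the path. Measuring the offsets $x_v$ along it gives (5.1) again, so $\operatorname{ola}(G)\le k$. ∎

## 6. Conclusion

For a single order and at least two interfaces, the optimum of Placement on the standard layouts is one more than the size of a smallest cover of that order by tiles. NP-hardness follows without any analysis of optimal placements, and for a single order it begins at exactly three dispensers per tile. With many orders, arranging the tiles is a second source of hardness, present on the line and the ring even with one dispenser per tile.
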